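\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{inftheorem}{Informal Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}
\newtheorem{remark}{Remark}

\renewcommand{\Pr}{\mathop{\mathbf{Pr}}}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\er}{\mathrm{er}}
\newcommand{\oig}[1]{\mathbb{D}^{\mathrm{OIG}}_{#1}(\calH)}

\title{PAC Learners for Realizable Regression:\\
A Short Proof by Independent Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
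Attias, Hanneke, Kalavasis, Karbasi and Velegkas proved that the scaled
one-inclusion graph dimension characterizes realizable PAC regression, both
qualitatively and quantitatively. Their upper bound passes through a weak PAC
learner, median boosting and a sample compression scheme.

We give a short, self-contained proof of their theorem. Each training example
decides by its own coin whether to enter a subsample. Two short computations,
a linear recursion and a binomial sum, then lead from the leave-one-out
guarantee to the PAC bound. The bound also improves: for dimension $d$, the
term $(d/\eps)\log^2(d/\eps)$ in the sample complexity becomes
$(d/\eps)\log(2/\eps)$.
\end{abstract}

\section{Introduction}

Regression with exact labels behaves differently from regression with noise.
A single real label may identify the target, so a class can be easy to learn
even though uniform convergence fails for it \cite{BLW}. The question of which
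classes are learnable from exact labels goes back to Simon \cite{Simon}.
Attias, Hanneke, Kalavasis, Karbasi and Velegkas \cite{AHKKV} answered it with
a dimension defined through one-inclusion graphs (OIG). That characterization,
Theorem~2 of their paper, is the subject of this work. Their separate results
on ERM, the DS dimension and online learning are not considered here.

\paragraph{PAC Realizable Regression.}
Fix a domain $\calX$ and a non-empty class $\calH\subseteq[0,1]^\calX$. A
learner receives examples $z_i=(x_i,h^\star(x_i))$, $i\in[n]$, where
$h^\star\in\calH$ and the $x_i$ are drawn independently from a distribution
$\calD$. It returns a predictor $f:\calX\to[0,1]$, which need not lie in
$\calH$.

\begin{definition}[PAC Realizable Regression]
The class $\calH$ is \textbf{PAC learnable} if for all $\eps,\delta\in(0,1)$
there are a learner and a sample size that guarantee
$\E_{x\sim\calD}|f(x)-h^\star(x)|\le\eps$ with probability at least
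$1-\delta$, whatever $\calD$ and $h^\star$ are.

At scale $\gamma$, we say that $f$ \textbf{misses} $(x,y)$ if
$|f(x)-y|>\gamma$. The \textbf{cut-off error} $\er(f)$ is the probability over
$x\sim\calD$ that $f$ misses $(x,h^\star(x))$.
\end{definition}

The OIG dimension is a leave-one-out quantity. On any sample longer than the
dimension, each label can be predicted from the others so that at most a third
of the examples are missed. The work lies in reducing $1/3$ to $\eps$, with
confidence $1-\delta$.

\begin{question}
Is there a direct way from leave-one-out error $1/3$ to the PAC bound?
\end{question}

We give one. Every example carries a weight, which rises when the example is
missed and falls otherwise. The weights are never normalized. Instead, in each
round every example is selected independently, with its weight as its
probability. This choice does two jobs.
\begin{itemize}
\item The expected weight missed in a round is at most the expected number of
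leave-one-out misses among the selected examples, which is exactly what the
dimension controls. So we need no weak PAC learner, no search for a good
subsample and no voting coefficients.
\item An example that is never selected has no effect on the run, so it serves
as a test example. So we need no reconstruction map, no encoding of the
ensemble and no union bound over encodings.
\end{itemize}
Beyond elementary probability, the proof uses only Tychonoff's theorem.

\subsection{Related Work}

One-inclusion graphs were introduced for prediction in \cite{HLW} and
developed for multiclass problems in \cite{RBR,DS}. The dimension of
\cite{AHKKV} is modeled on one from robust learning \cite{MHS}. The upper
bound of \cite{AHKKV} turns an orientation into a weak PAC learner, invokes the
guarantee for median boosting \cite{Kegl,HKS}, encodes the ensemble, and
applies the compression bound of \cite{LW}. The boosting step can be replaced
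by the minimax theorem and sampling \cite{DMY}, or by plain multiplicative
weights, as in the recent work \cite{HMPSW} on another learning problem. These
variants are the simplest earlier routes we know. They keep the weak PAC
learner and the union bound over compressions, and they lose two logarithms.

Short proofs of optimal bounds have recently been found for votes of
consistent hypotheses \cite{RZ,HS}. Such learners cannot give the present
theorem: H{\o}gsgaard, Larsen and Zou \cite{HLZ} exhibit classes of bounded OIG
dimension that are not learned by medians of finitely many of their members.
The conversion of \cite{ACSZ} turns a small leave-one-out error into a PAC
bound, but it does not reduce an error of $1/3$.

Several of our ingredients are borrowed. Multiplicative reweighting is
classical \cite{Clarkson,FS}. The closest precedent for our argument is due to
da Cunha, Larsen and Ritzert \cite{CLR}, who saw that subsampling inside
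AdaBoost gives a stable randomized compression scheme and saves a logarithm.
They treat binary weak hypotheses from a VC class, draw fixed-size samples from
normalized weights, and obtain a single-logarithm bound in which
$\log(1/\delta)$ multiplies the dimension. Our Lemma~\ref{lem:moment} is an
exponential-moment form of the stable compression bound \cite{BHMZ,HK}, proved
by a sum over subsets in the spirit of \cite{CS}. Exact aggregation over
Bernoulli subsamples, at a fixed rate, appears in \cite{HS}, and a general
compactness theorem for leave-one-out prediction appears in \cite{ADDST}. Our
lower bound is a shortened form of the one in \cite{AHKKV}, which builds on
\cite{EHKV,DS,MHS}. What we add is the use of independent sampling with
unnormalized weights to join the leave-one-out guarantee to the stability
argument.

\section{PAC Learnability for Realizable Regression}

We recall the dimension, state the result informally and outline the proof.
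For $X=(x_1,\dots,x_N)\in\calX^N$, write
$\calH|_X=\{(h(x_1),\dots,h(x_N)):h\in\calH\}$. A collection of examples is
\emph{realizable} if some $h\in\calH$ fits all of them exactly.

\subsection{$\gamma$-One-Inclusion Graph Dimension}

\begin{definition}[One-Inclusion Graph and Scaled Out-Degree \cite{HLW,RBR,AHKKV}]
The one-inclusion graph of $V\subseteq[0,1]^N$ has vertex set $V$. For
$v\in V$ and $i\in[N]$, its edge through $v$ in direction $i$ is
\[
e_{i,v}=\{v'\in V: v'_j=v_j\text{ for all }j\ne i\}.
\]
Edges in different directions are regarded as distinct. An
\textbf{orientation} $\sigma$ chooses a member $\sigma(e)$ of each edge $e$.
Direction $i$ is \textbf{$\gamma$-outgoing} at $v$ if
$|\sigma(e_{i,v})_i-v_i|>\gamma$. The number of such directions is the
\textbf{$\gamma$-out-degree} of $v$.
\end{definition}

\begin{definition}[$\gamma$-OIG Dimension \cite{AHKKV}]
The dimension $\oig{\gamma}$ is the supremum of the integers $N$ for which
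there are $X\in\calX^N$ and a finite $V\subseteq\calH|_X$ such that every
orientation of the one-inclusion graph of $V$ has a vertex of
$\gamma$-out-degree greater than $N/3$. It is $0$ if there is no such $N$.
\end{definition}

\begin{inftheorem}[Informal, see Theorem~\ref{thm:main}]
A class $\calH\subseteq[0,1]^\calX$ is PAC learnable exactly when
$\oig{\gamma}$ is finite at every scale $\gamma\in(0,1)$. For cut-off error
$\eps$ at scale $\gamma$, order $\oig{2\gamma}/\eps$ examples are necessary
and order $\oig{\gamma}\log(2/\eps)/\eps$ are sufficient.
\end{inftheorem}

Appendix~\ref{sec:main} contains the formal statement and the complete proof.

\medskip\noindent
\textbf{Proof Sketch.}
For the lower bound, orient each edge toward the label that the learner is
most likely to approximate. A vertex of large out-degree is then a hard
target.

For the upper bound, let $d=\oig{\gamma}$ and start each of the $n$ examples
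with weight of order $d/n$. Run $T=O(\log(n/d))$ rounds of independent
selection, train the one-inclusion predictor on each selected set, and let $f$
be the median of the $T$ predictors. The leave-one-out guarantee keeps the
expected total weight at $O(d)$, so the number $k$ of examples ever selected
has mean $O(dT)$. An example missed by $f$ reaches weight $1$ and is therefore
selected. Hence $f$ misses none of the other $n-k$ examples, and any subset of
them could have been withheld without changing $f$. Summing over these subsets
gives $\E(2+\er(f))^{n-k}\le2^n$, so $n\cdot\er(f)$ is $O(k)$ up to an
exponential tail. A median over the coins makes the learner deterministic.

\section{Conclusion}

With independent sampling, the leave-one-out condition that defines the OIG
dimension can be used as it stands, and the unselected examples certify the
result. This shortens the proof of the characterization in \cite{AHKKV} and
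makes the upper bound linear in the dimension. We have not addressed the
remaining gap between the two bounds at constant confidence, namely the factor
$\log(2/\eps)$ and the change of scale from $\gamma$ to $2\gamma$.

\appendix

\section{Notation and Definitions}

As in \cite{AHKKV}, the functions and events that occur are assumed to be
measurable.

\paragraph{PAC Cut-Off Sample Complexity.}
Let $\calM(\calH;\eps,\delta,\gamma)$ be the least $m$ for which some learner
has the following guarantee at scale $\gamma$. For every $n\ge m$, every
$\calD$ and every $h^\star\in\calH$, its output on $n$ examples has cut-off
error at most $\eps$ with probability at least $1-\delta$.

\paragraph{Medians.}
We always take the smallest median, and we give a finite list the uniform
distribution. A random variable is at least its median with probability at
least $1/2$, and likewise at most its median. So, for a random predictor $h$
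and a fixed example $z$,
\begin{equation}\label{eq:median}
\text{the pointwise median of $h$ misses $z$}
\quad\Longrightarrow\quad \Pr[h\text{ misses }z]\ge1/2 .
\end{equation}

\section{$\gamma$-OIG Dimension and Learnability}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\calH\subseteq[0,1]^\calX$ and $\eps,\delta,\gamma\in(0,1)$. The
following hold with absolute constants.
\begin{enumerate}
\item[(i)] If $\oig{2\gamma}\ge2$, $\eps\le1/12$ and $\delta<1/10$, then
\[
\calM(\calH;\eps,\delta,\gamma)\ge\frac{\oig{2\gamma}}{240\,\eps}.
\]
\item[(ii)] A deterministic learner achieves
\[
\calM(\calH;\eps,\delta,\gamma)\le
O\left(\frac{\oig{\gamma}}{\eps}\log\frac2\eps
+\frac1\eps\log\frac1\delta\right).
\]
\item[(iii)] There is a deterministic learner whose output $F$ on $n$ examples
satisfies, with probability at least $1-\delta$,
\[
\E_{x\sim\calD}|F(x)-h^\star(x)|\le\inf_{\gamma'\in[0,1]}\left\{\gamma'+
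O\left(\frac{\oig{\gamma'}\log(2n)+\log(2/\delta)}{n}\right)\right\}.
\]
\end{enumerate}
Consequently, $\calH$ is PAC learnable if and only if $\oig{\gamma}<\infty$
for every $\gamma\in(0,1)$.
\end{theorem}

The side conditions in (i) spell out what the $\Omega(\cdot)$ in \cite{AHKKV}
leaves implicit. Remark~\ref{rem:range} shows that conditions of this kind are
necessary.

\subsection{Proof of the Lower Bound}

Part (i) follows from the next lemma by taking the supremum over $N$.

\begin{lemma}[From Learners to Orientations]
Let $N\ge2$, and let $X\in\calX^N$ and $V\subseteq\calH|_X$ be as in the
definition of $\oig{2\gamma}$. Let $\eps\le1/12$. For every learner using
$m\le N/(240\eps)$ examples, there are a distribution and a target for which
its cut-off error exceeds $\eps$ with probability at least $1/10$.
\end{lemma}

\begin{proof}
We may assume that every orientation has a vertex with at least $N/5$
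directions in $\{2,\dots,N\}$ that are $2\gamma$-outgoing. For $N\ge3$ this
holds because $\lfloor N/3\rfloor\ge N/5$. For $N=2$, some edge contains two
vertices more than $2\gamma$ apart. Keep only these two vertices, and number
the coordinates so that they differ in the second.

Draw an index that is uniform on $[N]$ with probability $12\eps$ and equals
$1$ otherwise, and let $\calD$ be the law of the corresponding point of $X$. A
given index $i\ge2$ is absent from $m$ draws with probability at least
$1-12\eps m/N\ge19/20$. Conditioned on its absence, all targets in an edge $e$
of direction $i$ give the same law to the sample, and hence to the learner's
prediction $Y_e$ at $x_i$. Orient $e$ toward a member $v$ that maximizes
$\Pr[|Y_e-v_i|\le\gamma]$. For a member more than $2\gamma$ away from the
chosen one this probability is at most $1/2$, since the two events are
disjoint. Orient the edges of direction $1$ arbitrarily.

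Take as target a vertex $v$ with a set $J\subseteq\{2,\dots,N\}$ of at least
$N/5$ directions that are $2\gamma$-outgoing. Let $\phi$ be the fraction of
$i\in J$ for which the learner misses $(x_i,v_i)$. Then $\E\phi\ge19/40$ and
$\phi\le1$, so
\[
\Pr[\phi>5/12]\ge\frac{19/40-5/12}{7/12}=\frac1{10}.
\]
On this event the cut-off error is at least $\phi\,|J|\cdot12\eps/N>\eps$.
\end{proof}

\subsection{Proof of the Upper Bound}

Fix a scale $\gamma\in[0,1]$ with $d=\oig{\gamma}<\infty$.

\subsubsection{The Scaled One-Inclusion Predictor}

We first restate the definition of $d$ in terms of predictors.

\begin{lemma}[Leave-One-Out Guarantee]\label{lem:loo}
One can assign a predictor to each finite realizable set of examples so that
the following holds for every finite realizable family $(z_i)_{i\in I}$. If
$g_I$ denotes the predictor assigned to $\{z_i:i\in I\}$, then $g_I$ misses no
$z_i$ with $i\in I$, and
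\[
\#\{i\in I: g_{I\setminus\{i\}}\text{ misses }z_i\}\le|I|/3+d .
\]
\end{lemma}

\begin{proof}
Let $X$ be a set of $N$ points, and let $E$ be the edge set of the
one-inclusion graph of $\calH|_X$. We choose predictions $p_X\in[0,1]^E$,
arbitrarily if $N\le d$. If $N>d$, consider for each $v\in\calH|_X$ the closed
set
\[
K_v=\{p\in[0,1]^E:\ |p(e_{i,v})-v_i|\le\gamma
\text{ for at least $2N/3$ directions }i\}.
\]
Any finitely many of these sets intersect: by the definition of $d$, the
corresponding vertices have an orientation with all $\gamma$-out-degrees at
most $N/3$, and we can predict the labels it chooses. Since $[0,1]^E$ is
compact, we can take $p_X\in\bigcap_vK_v$.

Given a realizable set $U$ and a point $x$, predict the label of $x$ in $U$ if
it has one. Otherwise let $X$ consist of $x$ and the points of $U$. Then $U$
specifies an edge $e$ in the direction of $x$, and we predict $p_X(e)$.

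In the leave-one-out count, a repeated example is never missed. All the other
examples are predicted by the same $p_X$, where $X$ is the set of points of the
family. So at most $\max\{|X|/3,d\}$ of them are missed.
\end{proof}

\subsubsection{Independent Sampling}

Assume $1\le d<n$ and put $T=\lceil42\ln(n/d)\rceil$. The \emph{coins}
$u=(u_{t,i})_{t\in[T],i\in[n]}$ are independent and uniform on $[0,1)$.

\begin{algorithm}[H]
\caption{Independent Sampling}\label{alg:main}
\textbf{Input:} A realizable sample $S=(z_1,\dots,z_n)$ and coins $u$.\\
\textbf{Initialize} $w_1(i)=24d/n$ for every $i$.\\
For $t=1,\dots,T$:
\begin{enumerate}
\item Select $I_t=\{i:u_{t,i}<w_t(i)\}$ and let $h_t=g_{I_t}$.
\item Set $w_{t+1}(i)=\frac32w_t(i)$ if $h_t$ misses $z_i$, and
$w_{t+1}(i)=\frac7{10}w_t(i)$ otherwise.
\end{enumerate}
\textbf{Output:} The pointwise median $f=f_{S,u}$ of $h_1,\dots,h_T$.
\end{algorithm}

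The two factors are chosen so that their product exceeds $1$, while their
average with weights $1/3$ and $2/3$ is below $1$. Let
$k=|I_1\cup\dots\cup I_T|$, and call the other $n-k$ examples
\emph{unselected}. To \emph{withhold} a set of examples means to run the
algorithm on the remaining ones, with the same $T$, initial weights and coins.

\begin{lemma}[Sampling Guarantee]\label{lem:sampling}
For every realizable $S$:
\begin{enumerate}
\item[(a)] for every $u$, withholding unselected examples does not change $f$;
\item[(b)] for every $u$, the output $f$ misses no unselected example;
\item[(c)] $\E_uk\le24dT$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The weight $w_t(i)$ depends only on $z_i$ and $h_1,\dots,h_{t-1}$. By
induction on $t$, both runs have the same $I_t$ and $h_t$.

(b) If $f$ misses $z_i$, then by \eqref{eq:median} so do at least $T/2$ of the
$h_t$. Since $\ln(21/20)\ge1/21$,
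\[
w_T(i)\ge\frac{24d}{n}\Big(\frac32\Big)^{T/2-1}\Big(\frac7{10}\Big)^{T/2}
=\frac{16d}{n}\Big(\frac{21}{20}\Big)^{T/2}\ge1 ,
\]
and so $i\in I_T$.

(c) Let $W_t=\sum_iw_t(i)$ and condition on the rounds before $t$. Index $i$
enters $I_t$ with probability $p_i=\min\{1,w_t(i)\}$. Let $q_i$ be the
probability that $g_{I_t\setminus\{i\}}$ misses $z_i$. This event is
independent of the event $i\in I_t$, so $h_t$ misses $z_i$ with probability
$(1-p_i)q_i$. By Lemma~\ref{lem:loo}, the expected weight missed by $h_t$ is
\[
\sum_iw_t(i)(1-p_i)q_i\le\sum_ip_iq_i
=\E\,\#\{i\in I_t:g_{I_t\setminus\{i\}}\text{ misses }z_i\}
\le\frac{W_t}3+d .
\]
Removing the conditioning,
\[
\E W_{t+1}\le\frac7{10}\E W_t+\frac45\Big(\frac{\E W_t}3+d\Big)
=\frac{29}{30}\E W_t+\frac{24d}{30}.
\]
As $W_1=24d$, it follows that $\E|I_t|\le\E W_t\le24d$ for every $t$.
\end{proof}

\subsubsection{Generalization via the Unselected Examples}

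We now fix the coins and let the sample be random.

\begin{lemma}[Exponential Moment]\label{lem:moment}
For every $u$, $\calD$ and $h^\star\in\calH$, we have
$\E_S\exp\big(n\,\er(f)/3-k\ln3\big)\le1$.
\end{lemma}

\begin{proof}
For a fixed $C\subseteq[n]$, let $f_C$ be the output when the examples indexed
by $C$ are withheld. These examples are independent of $f_C$, so
\[
\E_S\Big[(1+\er(f_C))^{|C|}\;
\mathbb I\{f_C\text{ misses no }z_i,\ i\in C\}\Big]
=\E_S\big(1-\er(f_C)^2\big)^{|C|}\le1 .
\]
Sum over all $2^n$ sets $C$. Inside the expectation, keep only the sets that
consist of unselected indices. For these, $f_C=f$ and the indicator equals $1$,
by Lemma~\ref{lem:sampling}(a,b). The binomial theorem gives
\[
\E_S\,(2+\er(f))^{n-k}\le2^n .
\]
To conclude, use $2e^{r/3}\le2+r\le3$ for $r\in[0,1]$.
\end{proof}

\subsection{Putting it Together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
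Part (i) was proved above. If $d=0$, Lemma~\ref{lem:loo} with $|I|=1$ shows
that $g_\emptyset$ has cut-off error $0$. For $1\le d<n$, the learner returns
\[
F_S(x)=\text{the median of }f_{S,u}(x)\text{ over the coins }u ,
\]
which is a deterministic function of $S$. By \eqref{eq:median},
$\er(F_S)\le2\E_u\er(f_{S,u})$. Average Lemma~\ref{lem:moment} over $u$, move
$\E_u$ into the exponent by Jensen's inequality, and apply
Lemma~\ref{lem:sampling}(c). This gives
\[
\E_S\exp\big(n\,\er(F_S)/6-24dT\ln3\big)\le1 .
\]
By Markov's inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq:final}
\er(F_S)\le\frac{160\,d\,\lceil42\ln(n/d)\rceil+6\ln(1/\delta)}{n}.
\end{equation}
The right side is at most $\eps$ whenever
$n\ge c\,(d\ln(2/\eps)+\ln(1/\delta))/\eps$, for a large absolute constant
$c$. This proves (ii).

For (iii), the expected absolute loss of a predictor is at most $\gamma$ plus
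its cut-off error at scale $\gamma$. Given $n$, choose $\gamma\in[0,1]$ that
minimizes $\gamma+160\cdot42\,\oig{\gamma}\ln(2n)/n$ to within $1/n$, and use
the learner above at that scale. The claim follows from \eqref{eq:final} if
$1\le\oig{\gamma}<n$, follows from the case $d=0$ if $\oig{\gamma}=0$, and holds
for any predictor if $\oig{\gamma}\ge n$.

Finally, if the dimension is finite at every positive scale, the bound in
(iii) tends to $0$, so $\calH$ is PAC learnable. Conversely, expected loss at
most $\gamma/12$ implies cut-off error at most $1/12$ at scale $\gamma$. So for
a PAC learnable class, (i) gives $\oig{2\gamma}<\infty$ for every
$\gamma\in(0,1)$.
\end{proof}

\begin{remark}[Range of the Lower Bound]\label{rem:range}
\normalfont
The proof in \cite{AHKKV} assumes $\delta<\eps$ and, once its constants are
matched, places mass at least $12\eps$ on the rare points. Part (i) covers
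that range of $\eps$ and $\delta$. Two examples at $\gamma=1/4$ show that the
lower bound is false without side conditions.

First, the class of the two constants $0$ and $1$ has $\oig{2\gamma}=1$ and is
learned exactly from one example.

Second, on the domain $[N]$, consider all choices of bits $b_i$ and guesses
$a_{ij}\in\{0,1\}$, $i\ne j$, such that for each pair exactly one of
$a_{ij}=b_j$ and $a_{ji}=b_i$ holds. Encode $(b_i,(a_{ij})_{j\ne i})$
injectively as a label for $i$ within $1/8$ of $b_i$. Every edge consists of
two vertices at least $3/4$ apart, so every orientation has average
$2\gamma$-out-degree $N/2$, and $\oig{2\gamma}=N$. Yet following the guesses of
a single example gives expected cut-off error at most $1/2$. By Markov's
inequality, $\calM(\calH;3/4,2/3,\gamma)\le1$.
\end{remark}

\end{document}
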